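# Implicit Annealing in Adam: A Separation from RMSprop and Momentum over All Tame Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization layers lower the effective learning rate as training proceeds. Gould and Tanaka argued that, under Adam, this amounts to a second adaptive optimizer hidden in the architecture. We ask how much an architecture can contribute in this way, and whether the answer is specific to Adam. We consider smooth strongly convex losses with bounded, symmetric, unimodal gradient noise, and optimizers run at a constant learning rate with $\epsilon=0$ and no weight decay.

We first derive an exact decomposition of Adam's trajectory, which shows that momentum and coordinatewise normalization together turn noise into directed motion. We then construct a gated architecture on which Adam has mean squared error $O(1/n)$, the order attained by an optimal learning rate schedule. This holds for all hyperparameters with $0<\gamma^2<\beta<1$, from a prescribed initialization, on an event of probability arbitrarily close to one.

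Neither half of Adam can do this. For every architecture definable in an o-minimal structure, and all but finitely many minimizers, RMSprop and momentum SGD incur cumulative squared error at least $T^{1/3}/\mathrm{polylog}\,T$ with high probability, provided that outputs and Jacobians stay bounded. Adam incurs $O(\log T)$. RMSprop with $\beta=0$ attains the exponent $1/3$ on a segment of minimizers.

## 1 Introduction

Stochastic optimization at a constant learning rate usually stalls at a noise floor. An architecture can remove this floor. The norm of a scale-invariant weight grows during training, which lowers the learning rate of its direction (Arora et al., 2019; Tanaka & Kunin, 2021). Gould & Tanaka (2024) carried this picture over to Adam. They identified the hyperparameters for which updates are bounded. In a continuous-time model with a coarse-grained second moment, they also found that scale invariance normalizes Adam's update a second time. They called the effect *meta-adaptive*, and left the role of stochasticity open.

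With noisy gradients, their norm law suggests an effective learning rate of order $n^{-1/2}$. Normalization already gives this to SGD, and it falls short of the $1/n$ decay that strongly convex problems call for. It is therefore unclear whether an architecture can fully replace a schedule, or whether Adam can get more from an architecture than simpler optimizers can. We answer both questions positively in the model of Section 2.

The paper makes three contributions.

- **Sec. 2. The ratchet identity.** We split the motion of a weight under Adam into a response to the mean gradient, a martingale, and a *ratchet* term. The ratchet pushes the weight towards positions where its own gradient is smaller. Its strength does not depend on how small that gradient already is.
- **Sec. 3. Annealing by architecture.** We give an explicit architecture, built from ratios, exponentials and hard gates, on which constant-step Adam has mean squared error $O(1/n)$ on an event of high probability. The result covers every positive momentum in the bounded-update region.
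- **Sec. 4. Both moving averages are necessary.** Under RMSprop or momentum SGD, no tame architecture has cumulative error below $T^{1/3}/\mathrm{polylog}\,T$ on bounded runs, except at finitely many minimizers. Sign descent attains this exponent on a segment of minimizers.

Section 5 compares these results with earlier work. All proofs are in the appendices.

## 2 An exact formulation of Adam's drift

This section fixes the model and states the identity on which Section 3 rests.

**Notation.** Norms are Euclidean or operator norms. Ratios, squares and square roots of vectors are elementwise. $\mathbb E_n$ denotes expectation given the noise before step $n$, and a quantity is *predictable* if that noise determines it. Positive constants $c,C$ may change from line to line.

### 2.1 Architectures and optimizers

**Definition 1 (Tame architecture).** An *architecture* is a $C^1$ map $\Phi:\Omega\to\mathbb R^d$ on an open set $\Omega\subseteq\mathbb R^N$ of weights. It is *tame* if it is definable in an o-minimal expansion of the real field.

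Every finite composition of arithmetic operations, roots, $\exp$, $\log$, maxima and comparisons is tame once its kinks and jumps are removed from the domain (Wilkie, 1996; van den Dries, 1998). This includes ReLU networks, normalization layers, softmax attention and hard routing, evaluated on finitely many inputs.

We train $L\circ\Phi$, where $L$ has minimizer $\theta^*$, and write
$$\theta_n=\Phi(w_n),\qquad J_n=D\Phi(w_n),\qquad e_n=\theta_n-\theta^*,\qquad \mathcal R_T=\sum_{n<T}\|e_n\|^2 .$$

**Assumption 1.** The loss $L$ is $\alpha$-strongly convex with $\ell$-Lipschitz gradient, and $\|\theta^*\|\le1$. The optimizer receives
$$G_n=J_n^\top g_n,\qquad g_n=\nabla L(\theta_n)+\xi_n .$$
The coordinates of all the $\xi_n$ are independent with a common bounded density $\pi$. This density is even, nonincreasing on $[0,\infty)$, and supported in $[-1,1]$.

Assumption 1 is in force throughout.

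**Definition 2 (Optimizers).** Starting from $m_{-1}=v_{-1}=0$, let
$$m_n=\gamma m_{n-1}+(1-\gamma)G_n,\qquad v_n=\beta v_{n-1}+(1-\beta)G_n^{2}.$$
*Adam* (Kingma & Ba, 2015) with constant learning rate $\eta>0$ is
$$w_{n+1}=w_n-\eta_n\frac{m_n}{\sqrt{v_n}},\qquad \eta_n=\eta\,\frac{\sqrt{1-\beta^{n+1}}}{1-\gamma^{n+1}},$$
with $0/0=0$. *RMSprop* is the case $\gamma=0$, and *sign descent* is the case $\beta=\gamma=0$. *Momentum SGD* is $w_{n+1}=w_n-\eta m_n$.

For Adam we assume $0<\gamma^2<\beta<1$. This range contains the bounded-update region $\mathcal B_+$ of Gould & Tanaka (2024). Put
$$\rho=\frac{\gamma}{\sqrt\beta},\qquad \bar u=\frac{1-\gamma}{(1-\rho)\sqrt{1-\beta}} .$$
By induction, $|m_n|\le\bar u\sqrt{v_n}$ in each coordinate. When a weight has zero gradient, its ratio $m_n/\sqrt{v_n}$ is multiplied by $\rho$ at every step. It therefore *coasts* a bounded distance in the direction of its last step.

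### 2.2 The ratchet identity

Consider a weight $y$ that influences only one output coordinate. Up to sign, its gradient is a *gain* $a_n\ge0$ times one coordinate of $g_n$.

**Theorem 1 (Appendix A).** *Let $0<\gamma^2<\beta<1$. Suppose that a weight $y$ receives the gradients $-a_n(b_n+\xi_n')$, where $\xi'_n$ is a fixed coordinate of $\xi_n$, and $a_n\ge0$ and $b_n\in[-B,B]$ are predictable. Write Adam's step as $y_{n+1}=y_n+\eta_nu_n$. There are bounded martingale differences $\zeta_j$, and coefficients $0<\mu_j\le C$ and $0<\nu_j\le\rho/(1-\rho)$, such that whenever $a_s,\dots,a_{n-1}>0$,*
$$y_n-y_s=\eta\sum_{j=s}^{n-1}(\mu_jb_j+\zeta_j)+\eta\sum_{j=s}^{n-2}\nu_j\,u_j\log\frac{a_j}{a_{j+1}}+O\Big(1+\sum_{j=s}^{n-2}|b_{j+1}-b_j|\Big). \tag{1}$$
*The constants depend only on $\beta,\gamma,\eta,\pi$.*

The second sum is the ratchet. If a step lowers the gain, later gradients add less to $v$, so the momentum of that step carries further. If a step raises the gain, its momentum is cut short. The effect needs both moving averages.

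Suppose in particular that $y$ enters the output only through a term $e^{-\kappa y}$. Then $a_j=\kappa e^{-\kappa y_j}$, and the ratchet term is
$$Q_j=\kappa\,\eta_j\,\nu_j\,u_j^2\ \ge\ 0. \tag{2}$$
Such a weight can be driven upwards at constant speed by pure noise, while having almost no effect on the output.

## 3 Annealing by architecture

A ratio of weights of size $r$ has effective learning rate of order $1/r$. For a $1/n$ schedule, the weights must grow linearly in time without disturbing what has been learned. We use the ratchet to grow weights that are not currently in use.

### 3.1 The relay architecture

**Definition 3 (Relay).** There are three modules $(f_i,x_i,z_i)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, indexed by $i\in\mathbb Z/3\mathbb Z$. The gate selects the index $i$ for which
$$f_{i-1}>2f_{i-2}\qquad\text{and}\qquad f_i<2f_{i-1}.$$
At most one index qualifies. Given $K,\kappa>0$, let $E(y,y')=e^{-\kappa y}\mathbf 1\{y<2y'\}$, applied elementwise, and let $\mathbf e_1$ be the first basis vector. The output is
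$$\Phi(w)=K\Big(\frac{x_{i-1}}{z_{i-1}}-1\Big)+E(x_i,x_{i-1})+E(z_i,z_{i-1})+e^{-\kappa f_i}\,\mathbf e_1 .$$
The domain consists of the positive weights for which the gate selects an index and no comparison inside $E$ is a tie.

The relay is tame and has $6d+3$ weights. Module $i-1$ is the *learner*, which supplies the output through a scale-invariant ratio. Module $i$ is the *builder*. Each of its weights climbs by (2) until it is twice the corresponding weight of the learner. The third module *rests*.

The gate weight $f_i$ has the furthest to climb, so it arrives last. The builder then becomes the learner, with nearly the same output and half the effective learning rate.

For a scale $r$ and a constant $M$, the *nominal values* are $(Mr,r\mathbf 1,r\mathbf 1)$ for the learner, a quarter of this for the builder, and half of it for the resting module. We initialize at the nominal values for a scale $r_0$, and add $1$ to the learner's gate weight to break the tie.

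### 3.2 Convergence at a constant learning rate

**Theorem 2 (Appendix B).** *Fix $0<\gamma^2<\beta<1$, $\eta>0$, and the quantities $d,\alpha,\ell,\pi$ of Assumption 1. There are $\kappa,M,K$ with the following property. For every $\delta>0$ there are $r_0$ and $C$ such that, for every loss satisfying Assumption 1, Adam on the relay obeys*
$$\mathbb E\Big[\sup_{j\ge n}\|\theta_j-\theta^*\|^2\;\mathbf 1_{\mathcal G}\Big]\le\frac Cn\qquad\text{for all }n\ge1,$$
*where $\mathcal G$ is an event of probability at least $1-\delta$. On $\mathcal G$ the weights stay in the domain, and $\theta_n$ and $J_n$ are bounded by a constant. In particular, $\mathbb E[\mathcal R_T\mathbf 1_{\mathcal G}]=O(\log T)$.*

Neither the architecture nor the initialization depends on the horizon or on $\theta^*$. When $\pi$ has finite Fisher information, $1/n$ is the minimax order for any estimator, even for $L=\frac12\|\theta-\theta^*\|^2$ (Gill & Levit, 1995).

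## 4 Both moving averages are necessary

The relay exploits one particular mechanism, and another design might conceivably serve a simpler optimizer equally well. We rule this out for all tame architectures at once.

### 4.1 Two constraints on tame architectures

The first constraint says that a small effective learning rate requires large weights. It is the known finiteness of asymptotic critical values (Kurdyka et al., 2000; D'Acunto, 2000). We include a proof for arbitrary open domains.

**Lemma 1 (Appendix C).** *For each tame architecture there is a finite set $\mathcal E\subset\mathbb R^d$ with the following property. If $\theta^*\notin\mathcal E$, then for some $c>0$,*
$$\|\Phi(w)-\theta^*\|\le c\quad\Longrightarrow\quad\|D\Phi(w)\|\ge\frac{c}{1+\|w\|}.$$

An exceptional set is unavoidable, since a constant architecture solves one problem exactly.

The second constraint concerns the thin region where an output is accurate although its gradient is large. It provides a nearly convex function that is strongly convex across this region. A martingale therefore cannot keep stepping across the region while staying inside it.

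**Lemma 2 (Appendix C).** *Let $\phi:\Omega\to\mathbb R$ be $C^1$ and tame, and let $\sigma\in(0,1)$. There is $C$ such that the following holds for all $\varepsilon,\omega>0$ and $A\ge C$. Put*
$$\Sigma=\{w\in\Omega:\ |\phi(w)|\le\varepsilon,\ \|\nabla\phi(w)\|\ge\varepsilon/\omega\}.$$
*There is a $C^2$ function $U$ on $\mathbb R^N$ with*
$$0\le U\le\omega^2A^C,\qquad\|\nabla U\|\le\omega A^C,\qquad\nabla^2U\succeq-\frac CA I,$$
*such that $u^\top\nabla^2U(w')u\ge\|u\|^2$ whenever $w\in\Sigma$, $\|w'-w\|\le\omega$ and $|\langle\nabla\phi(w),u\rangle|\ge\sigma\|\nabla\phi(w)\|\,\|u\|$.*

### 4.2 A lower bound for RMSprop and momentum

Call a run *$B$-bounded up to $T$* if $w_n\in\Omega$, $\|\theta_n\|\le B$ and $\|J_n\|\le B$ for all $n<T$.

**Theorem 3 (Appendix D).** *Let $\Phi$ be tame and $\theta^*\notin\mathcal E$. Run RMSprop with any $\beta\in[0,1)$, or momentum SGD with any $\gamma\in[0,1)$, from any initialization and at any constant learning rate. For every $B$ there is $q$ such that*
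$$\mathbb P\Big(\text{the run is }B\text{-bounded up to }T\ \text{ and }\ \mathcal R_T\le\frac{T^{1/3}}{\log^qT}\Big)\longrightarrow0\qquad(T\to\infty).$$

The relay is tame, and its runs are bounded on $\mathcal G$. Theorems 2 and 3 thus compare the optimizers on the same problems and the same class of architectures. Removing either moving average from Adam raises the best achievable cumulative error from logarithmic to polynomial.

The exponent can be read off informally for RMSprop. Its update is an odd function of the current gradient, so at error level $\varepsilon$ no weight drifts faster than $O(\varepsilon)$. Over $T$ steps the drift carries the weights a distance $O(T\varepsilon)$. The two lemmas show that error $\varepsilon$ needs weights of size about $\varepsilon^{-2}$. Hence $\varepsilon^2\gtrsim T^{-2/3}$.

### 4.3 Sharpness of the exponent

**Proposition 1 (Appendix E).** *Let $d=2$ and let $\pi$ be uniform on $[-1,1]$. For every $\eta>0$ there are a semialgebraic architecture with four weights, an initialization and a constant $C$ with the following property. For every $t\in[-1,1]$, sign descent on $L=\frac12\|\theta-(t,0)\|^2$ is almost surely $C$-bounded for all time, and $\mathbb E\mathcal R_T\le CT^{1/3}$.*

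The proposition covers infinitely many minimizers, so the exponent in Theorem 3 cannot be raised for $\beta=0$. We do not claim that it is sharp for $\beta>0$ or for momentum SGD.

## 5 Related work

**Implicit learning rates from normalization.** Wu et al. (2018) and Arora et al. (2019) showed that the growth of a scale-invariant weight tunes the step size of gradient descent automatically. Tanaka & Kunin (2021) related this growth to RMSprop. Li et al. (2022) used scale-invariant architectures to give SGD some of Adam's robustness. The closest work to ours is Gould & Tanaka (2024), from which we take the bounded-update region and the view of an architecture as part of the optimizer. The ratchet relies on noise and on separate second moments for separate weights. Their model of scale invariance omits both.

**Stochastic dynamics of Adam.** Malladi et al. (2022) derived SDE approximations of Adam, and Cattaneo et al. (2024) computed its implicit bias by backward error analysis. These are small-step approximations, whereas Theorem 1 holds at every learning rate. Dereich & Jentzen (2024) proved convergence rates under decaying learning rates. Singh et al. (2026) showed that constant-step sign descent has an error floor on a directly parametrized quadratic. We know of no earlier result in which a fixed parametrization gives constant-step Adam the rate $1/n$, nor of a lower bound for RMSprop over all architectures.

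**Tools.** The proof of Theorem 1 uses the corrector method of stochastic approximation (Benveniste et al., 1990). Our observation is that Adam has an explicit corrector, and that it is monotone under rescaling. The term "ratchet" comes from the theory of Brownian motors (Reimann, 2002). The relay produces implicitly the doubling epochs that Hazan & Kale (2014) schedule explicitly.

Tame geometry has been applied to subgradient methods by Davis et al. (2020), Lai & Song (2025) and Chzhen & Schechtman (2026). The last two also follow iterates through neighborhoods of strata. The curvature estimate in Lemma 2 follows the idea of the regular cells of Kurdyka & Pawłucki (1997).

## 6 Discussion

Under Adam, a fixed architecture can supply a learning rate schedule of optimal order. Under RMSprop or momentum alone, no tame architecture can do so on bounded runs, outside finitely many minimizers. In this precise sense the interaction between Adam and the architecture exceeds what either of Adam's components can offer. Its source is that Adam moves weights at full speed even when they barely affect the output, and that momentum gives this motion a direction.

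**Limitations and future work.** The relay was designed for the proof and is not a practical proposal. It has hard gates, and its exponentially small gradients require $\epsilon=0$ and exact arithmetic. We do not know whether a smooth architecture attains the same rate, or how much the ratchet matters in standard networks. Our analysis assumes symmetric noise and no weight decay. The optimal exponent for RMSprop with $\beta>0$, or on an open set of minimizers, remains open.

## A Deriving the ratchet identity

*Proof of Theorem 1.* Since $\pi$ is bounded and unimodal,
$$\int|\pi(x-b)-\pi(x-b')|\,dx\le C|b-b'|. \tag{3}$$

**The corrector.** Let $\xi,\xi^{(1)},\xi^{(2)},\dots$ be independent with density $\pi$, and put $V_k=(1-\beta)\sum_{j=1}^k\beta^{k-j}(b+\xi^{(j)})^2$. For $v>0$ define
$$h_b(v)=\sum_{k\ge1}\gamma^k\,\mathbb E(\beta^kv+V_k)^{-1/2},\qquad\varphi_b(v)=v^{-1/2}+h_b(v),\qquad H_b(m,v)=m\,h_b(v),$$
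and let $H_b(0,0)=0$. Conditioning on $\xi^{(1)}$ gives
$$h_b(v)=\gamma\,\mathbb E\,\varphi_b\big(\beta v+(1-\beta)(b+\xi)^2\big). \tag{4}$$

When $|m|\le\bar u\sqrt v$, the $k$th term of $H_b$ is the expectation of a function of $k$ shifted noise variables, and this function is bounded by $\bar u\rho^k$. Using (3), we obtain
$$|H_b|\le C,\qquad|H_b-H_{b'}|\le C\sum_kk\rho^k|b-b'|\le C|b-b'|. \tag{5}$$
Finally, with $X_k=V_k/(t^2v)$,
$$\frac{d}{d\log t}H_b(tm,t^2v)=\frac m{\sqrt v}\sum_{k\ge1}\gamma^k\,\mathbb E\frac{X_k}{(\beta^k+X_k)^{3/2}}. \tag{6}$$
The sum in (6) lies in $(0,\rho/(1-\rho)]$.

**One step.** When $a_n>0$, rescale the weight's moments before and after step $n$:
$$(\hat m_n,\hat v_n)=\Big(-\frac{m_{n-1}}{a_n},\frac{v_{n-1}}{a_n^2}\Big),\qquad(\tilde m_n,\tilde v_n)=\Big(-\frac{m_n}{a_n},\frac{v_n}{a_n^2}\Big).$$
With $g=b_n+\xi_n'$ we have $\tilde m_n=\gamma\hat m_n+(1-\gamma)g$, $\tilde v_n=\beta\hat v_n+(1-\beta)g^2$, and $u_n=\tilde m_n/\sqrt{\tilde v_n}$. Define the bounded variable
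$$Z_n=u_n+H_{b_n}(\tilde m_n,\tilde v_n)-H_{b_n}(\hat m_n,\hat v_n).$$
Its first two terms sum to $\tilde m_n\varphi_{b_n}(\tilde v_n)$. By (4), the terms containing $\hat m_n$ cancel in expectation. Hence
$$\mathbb E_nZ_n=\int_0^\infty\psi(x)\,[\pi(x-b_n)-\pi(x+b_n)]\,dx,\qquad\psi(x)=(1-\gamma)\,x\,\varphi_{b_n}\big(\beta\hat v_n+(1-\beta)x^2\big).$$
The bracket has the sign of $b_n$ and vanishes for $x>B+1$. Its integral against $x$ is $b_n$. Also $0\le\psi\le\bar u$ and $\varphi_b(v)\ge v^{-1/2}$. Together with (3), this gives $\mathbb E_nZ_n=\mu_nb_n$ with
$$\frac{1-\gamma}{\sqrt{\hat v_n+(B+1)^2}}\le\mu_n\le C. \tag{7}$$
Set $\zeta_n=Z_n-\mathbb E_nZ_n$, and set $\zeta_n=0$ when $a_n=0$.

**Summation.** With $t_j=a_j/a_{j+1}$ we have $(\hat m_{j+1},\hat v_{j+1})=(t_j\tilde m_j,t_j^2\tilde v_j)$. By (6),
$$H_{b_j}(\hat m_{j+1},\hat v_{j+1})-H_{b_j}(\tilde m_j,\tilde v_j)=\nu_ju_j\log t_j,$$
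where $\nu_j$ is the average of the sum in (6) over $\log t$ between $0$ and $\log t_j$. Now sum the definition of $Z_j$ over $s\le j<n$. The bounds (5), and the fact that $\sum_j|\eta_j-\eta|<\infty$, give (1). ∎

We will also use a consequence of the $k=1$ term of (6):
$$\nu_j\ge c\quad\text{whenever }\tilde v_j\text{ and }t_j\text{ lie in a fixed compact subset of }(0,\infty). \tag{8}$$

## B Analysis of the relay

*Proof of Theorem 2.* Choose $\kappa$ so that $\beta e^{2\kappa\eta_n\bar u}\le\sqrt\beta$ for all $n$. We then take $M$, $K$ and $r_0$ large, in that order. The constants $c,C$ do not depend on these three parameters. Constants written $C_*$ may depend on $M$ and $K$, but not on $r_0$. Put $C_0=\sqrt{\ell/\alpha}$.

**Phases.** Phase $k$ starts at time $s=s_k$ and has scale $r=r_k=2^kr_0$. Write $(f,x,z)$ for its learner, $(f',x',z')$ for its builder, and $f''$ for the resting gate weight. Let
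$$\bar e_n=K(x_n/z_n-1)-\theta^*,\qquad\varepsilon_k=\|\bar e_s\|.$$
We maintain the following properties at the start of each phase. They hold for $k=0$.

1. Every weight is within $1\%$ of its nominal value, and $\varepsilon_k\le1$.
2. The gap $f-2f''$ is positive and did not decrease in the preceding step, if there was one.
3. All earlier gradients are bounded by $C$, and $\hat v_s\le1$ for each coordinate of $x$ and $z$.

During the phase, $f$ and $f''$ have zero gradient, so their steps shrink by a common factor. By property 2, $f>2f''$ persists. The phase therefore ends exactly when $f'$ first exceeds $2f$.

Let $C_1$ be the constant found in Step 3. Let $\tau$ be the first time at which the phase ends, or $2C_1Mr$ steps have elapsed, or one of the following bounds fails:
$$x,z\in[0.9r,1.1r]^d,\qquad\text{all builder weights}\ge r/8,\qquad\|\bar e_n\|\le C_0+1. \tag{9}$$
Ties have probability zero. Indeed, each difference that is within one step of vanishing is a nonconstant analytic function of one coordinate of $g_n$, on either side of $0$.

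Before $\tau$ we have $\|e_n-\bar e_n\|\le1/r$, and $\nabla L(\theta_n)$ changes by at most $C_*/r$ per step. The remainder in (1) is therefore at most $C_*$.

For a builder weight, define $Q_j$ by (2), using $t_j=e^{\kappa\eta_ju_j}$, at each step at which its gain is positive. Set $Q_j=0$ at other steps. Consider the martingale differences $\zeta_j$ of all learner and builder weights, and $Q_j-\mathbb E_jQ_j$ of all builder weights. Let $Y=Y_k$ be one plus the largest absolute partial sum of any of these between $s$ and $\tau$. Doob's inequality gives, conditionally on the past,
$$\mathbb E\,Y_k^2\le C_*r_k. \tag{10}$$
We now assume $Y\le r^{2/3}$ and argue deterministically.

**Step 1: the learner converges.** Apply Theorem 1 to each coordinate of $-x$ and of $z$. The gains are $K/z$ and $Kx/z^2$, so $|\log t_j|\le C/r$. The ratchet sums are thus at most $C_*$. Property 3 gives $\hat v_j\le C$ throughout the phase, so $c\le\mu_j\le C$ by (7).

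Let $\check x,\check z$ start from $x_s,z_s$ and move only by the terms $\mu_jb_j$ of (1). They stay within $C_*Y$ of $x,z$. Hence $\check\theta=K(\check x/\check z-1)$ stays within $C_*Y/r$ of $\theta^*+\bar e$. The identity
$$\frac{x-pb}{z+p'b}-\frac xz=-b\,\frac{pz+p'x}{z(z+p'b)}$$
shows that $\check\theta_{n+1}=\check\theta_n-P_n\nabla L(\theta_n)$, where $P_n$ is diagonal with entries in $[cK/r,CK/r]$.

This is preconditioned gradient descent with gradient error at most $C_*Y/r$. Writing $F_n=L(\check\theta_n)-L(\theta^*)$, smoothness and strong convexity give
$$F_{n+1}\le\Big(1-\frac{cK}r\Big)F_n+\frac{CK}r\Big(\frac{C_*Y}r\Big)^2 .$$
Consequently, for $s\le n\le\tau$,
$$\|\bar e_n\|\le C_0\,e^{-cK(n-s)/r}\varepsilon_k+C_*Y/r. \tag{11}$$
Define
$$\Gamma_n=\frac rK\,e^{-cK(n-s)/r}\varepsilon_k+C_*Y .$$
By (11), $\sum_{j=n}^{\tau-1}\|\nabla L(\theta_j)\|\le C\Gamma_n$. Theorem 1 now gives two estimates, valid on every subinterval of $[n,\tau]$.

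- (a) A learner weight moves by at most $C\Gamma_n$.
- (b) A builder weight whose gain stays positive moves by $\eta\sum_jQ_j+O(\Gamma_n)$. In particular, it falls by at most $C\Gamma_n$.

Moreover, $\Gamma_s/r\le1/K+C_*r^{-1/3}$ is as small as we wish.

**Step 2: the builder copies the learner.** Let $y'$ be a builder weight and $y$ the corresponding learner weight. Let $n_y$ be its *arrival time*, the first time at which $y'>2y$. We claim that
$$|y_n'-2y_n|\le C\Gamma_{n_y}\qquad(n_y\le n\le\tau). \tag{12}$$
Steps are bounded, so $|y'-2y|\le C$ just after the most recent sign change of $y'-2y$. If the sign is now positive, $y'$ has only coasted since then. If it is negative, (b) applies. In both cases (a) gives (12).

Estimates (a), (b), (11) and (12) show that none of the bounds (9) fails up to and including time $\tau$.

**Step 3: timing.** Since steps are bounded, no coordinate of $x'$ or $z'$ arrives before $s+cr$, and $f'$ does not arrive before $s+cMr$.

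For the converse, consider a builder weight before its arrival. Property 3 gives $\hat v_s\le Ce^{2\kappa y'_s}$. The choice of $\kappa$ gives $\hat v_{n+1}\le\sqrt\beta\,\hat v_n+C$. Thus $\hat v_n\le C$ after $Cy_s'$ steps.

Because $\pi$ is bounded, $|\tilde m_n|\ge c$ with conditional probability at least $1/2$. Once $\hat v_n\le C$, this event implies $\tilde v_n\in[c,C]$ and $|u_n|\ge c$. By (2) and (8), $\mathbb E_nQ_n\ge c$ from then on.

The distance to be covered is at most $9y_s'$. By (b) and the definition of $Y$, the weight arrives within $Cy_s'$ steps, unless $\tau$ comes first. This bound is at most $C_1r$ for the coordinates of $x'$ and $z'$, and at most $C_1Mr$ for $f'$, where $C_1$ does not depend on $M$ or $K$.

Choose $M$ with $cM>C_1$. Then $\tau=s_{k+1}$ is the arrival time of $f'$, and all other builder weights have arrived earlier.

**Step 4: closing the induction.** Apply (11) and (12), with $n_y\ge s+cr$. For large $K$,
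$$\varepsilon_{k+1}\le Ce^{-cK}\varepsilon_k+C_*Y_k/r_k\le\tfrac12\varepsilon_k+C_*Y_k/r_k. \tag{13}$$
For large $r_0$, it follows that $\varepsilon_{k+1}\le1$ and $\sum_{j\le k+1}\varepsilon_j\le3$.

By (a), (12) and the bound on coasting, the largest relative deviation from nominal values grows during the phase by at most $C\varepsilon_k/K+C_*r_k^{-1/3}$. These increments sum to less than $1\%$, which gives property 1.

Property 2 holds because $f'-2f$ has just changed from negative to positive.

The gains of $x'$ and $z'$ were at most $\kappa e^{-\kappa r/8}$ for the last $cr$ steps. Their second moments are therefore at most $Ce^{-cr}$, whereas their new gains are at least $cK/r$. This gives property 3.

**Step 5: the rate.** Let $\mathcal G$ be the event that $Y_k\le r_k^{2/3}$ for every $k$. By (10) and Markov's inequality,
$$\mathbb P(\mathcal G^c)\le C_*\sum_kr_k^{-1/3}\le\delta$$
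for large $r_0$. By (10), (13) and Minkowski's inequality, $\|\varepsilon_k\mathbf 1_{\mathcal G}\|_{L^2}\le2^{-k}+C_*r_k^{-1/2}$. Then (11) gives
$$\mathbb E\Big[\max_{s_k\le j<s_{k+1}}\|e_j\|^2\,\mathbf 1_{\mathcal G}\Big]\le C\,4^{-k}+C_*/r_k .$$
On $\mathcal G$ we have $s_{k+1}\le C_*r_k$, so all times $j\ge n$ lie in phases with $r_k\ge n/C_*$. Summing over these phases proves the bound, with a constant that now depends on $r_0$. Boundedness of $\theta_n$ and $J_n$ follows from (9). ∎

## C Geometry of tame architectures

We use $C^2$ cell decomposition, the monotonicity theorem and definable choice, all of which hold uniformly in definable families (van den Dries, 1998). We also use two dimension bounds. The frontier of a nonempty definable set has smaller dimension than the set, and the boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$.

Functions of one variable in a definable family have a bounded number of intervals of monotonicity. Hence, with $C$ depending only on the family,
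$$\int|f'|\le C\sup|f|. \tag{14}$$

*Proof of Lemma 1.* Let $\phi$ be a coordinate of $\Phi$, and define
$$\lambda(t)=\min\big(1,\ \inf\{(1+\|w\|)\|\nabla\phi(w)\|:\phi(w)=t\}\big).$$
Suppose that $\lambda$ vanishes on a bounded interval $I$ of positive length. Put
$$\lambda(t,r)=r\inf\{\|\nabla\phi(w)\|:\phi(w)=t,\ 1+\|w\|\le r\}.$$
For $t\in I$ we have $\liminf_{r\to\infty}\lambda(t,r)=0$. The monotonicity theorem turns this into a limit. So for any $\delta>0$ and large $r$, the set $\{t\in I:\lambda(t,r)<\delta\}$ has measure at least $|I|/2$.

On this set choose $w(t)$, definably in $(t,r,\delta)$, with $\phi(w(t))=t$, $\|w(t)\|\le r$ and $\|\nabla\phi(w(t))\|<\delta/r$. The chain rule gives $\|w'(t)\|\ge r/\delta$ almost everywhere. This contradicts (14) for small $\delta$.

Thus $\lambda$ is positive and continuous outside a finite set. Let $\mathcal E$ be the product of these finite sets over the $d$ coordinates. If $\theta^*\notin\mathcal E$, then $\lambda$ is bounded below near some coordinate of $\theta^*$, which proves the claim. ∎

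*Proof of Lemma 2.* Write $\mathbf n=\nabla\phi/\|\nabla\phi\|$ on $\Sigma$, and put $D_k=\omega A^{2(N-k)}$. Starting from $X_N=\mathbb R^N$, we construct sets $X_k$ of dimension at most $k$, down to $X_{-1}=\emptyset$. Everything is definable in the parameters $(\varepsilon,\omega,A)$, so all constants are uniform.

**Good points.** Fix $k$ and let $D=D_k$. Up to a set of smaller dimension, $X_k$ is a union of boundedly many graphs $\Gamma(y)=(y,F(y))$. Here $y$ ranges over an open subset $V$ of a coordinate $k$-plane, and $F$ is $C^2$ with first partial derivatives bounded by $1$. To see this, split the smooth part of $X_k$ according to the largest Plücker coordinate of its tangent space. Then apply cell decomposition with the corresponding variables listed first.

For each graph, consider the following subsets of $V$:
$$V_{ijl}=\{y:|\partial_i\partial_jF_l(y)|>2/(AD)\},$$
$$V_i=\big\{y:\ \text{some }w\in\Sigma\text{ has }\|w-\Gamma(y)\|\le D\text{ and }|\langle\mathbf n(w),\partial_i\Gamma(y)\rangle|>\sigma/(2\sqrt N)\big\}.$$
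None of them contains a ball of radius $AD$.

For $V_{ijl}$, this follows from $|\partial_jF_l|\le1$. For $V_i$, let $y(t)$ traverse a diameter in the $i$th direction at unit speed, and choose witnesses $w(t)$ definably. By (14),
$$\int\|w'(t)-\partial_i\Gamma(y(t))\|\,dt\le CD.$$
So for large $A$, we have $|(\phi\circ w)'|\ge c\varepsilon/\omega$ on a set of measure at least $AD\ge A\omega$. Since $|\phi\circ w|\le\varepsilon$, this contradicts (14).

Call $y\in V$, and also $\Gamma(y)$, *good* if the open ball of radius $AD$ about $y$ avoids the boundaries of $V$ and of all these subsets. That ball then lies in $V$ and is disjoint from all the subsets. Hence:

- $\|\nabla^2F\|\le C/(AD)$ on the ball;
- if $w\in\Sigma$ is within $D$ of $\Gamma(y)$, the projection of $\mathbf n(w)$ on the tangent space at $\Gamma(y)$ has norm at most $\sigma/2$.

Let $X_{k-1}$ consist of the discarded part of $X_k$, the frontiers of the graphs, and the parts of the graphs lying over the above boundaries. If $y$ is not good, follow the segment to its nearest boundary point. This shows that $\Gamma(y)$ is within $CAD$ of $X_{k-1}$.

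Thus a point within $D_k$ of $X_k$ is either within $D_k$ of a good point, or within $D_{k-1}$ of $X_{k-1}$. For $k=0$ every point is good. So each $w\in\Sigma$ lies within $D_k$ of a good point of some level $k$.

**Test functions.** For one graph, write points of $\mathbb R^N$ as $(y,y^\perp)$, and let $p=y^\perp-F(y)$. Let $\chi(y)\in[0,1]$ be smooth, equal to $1$ within $AD/3$ of the good set, and zero beyond distance $2AD/3$. We may take its $j$th derivatives to be $O((AD)^{-j})$ for $j=1,2$. Let $\chi_0\ge0$ be a fixed bump function equal to $1$ on the unit ball. Set
$$U_F=D\,\chi(y)\,\chi_0\Big(\frac p{AD}\Big)\Psi(p),\qquad\Psi(p)=\sqrt{D^2+\|p\|^2}.$$
Then $0\le U_F\le CAD^2$ and $\|\nabla U_F\|\le CD$. Writing $p'$ for the Jacobian of $p$, the product rule gives
$$\nabla^2U_F=D\,\chi\,\chi_0\;p'^\top(\nabla^2\Psi)\,p'+O(1/A).$$
The first term is positive semidefinite.

Now let $w,w',u$ be as in the lemma, with $w$ within $D$ of a good point of this graph. At $w'$, both cutoffs equal $1$ and $\|p\|\le CD$, so $D\nabla^2\Psi\succeq cI$.

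The distance from $u$ to the tangent space at the good point is at least $\sigma\|u\|/2$. Between the good point and $w'$, the Jacobian $p'$ changes by $O(1/A)$. Hence $\|p'(w')u\|\ge\sigma\|u\|/4$, and $u^\top\nabla^2U_F(w')u\ge c\|u\|^2$ for large $A$.

Take $U$ to be a constant multiple of the sum of the $U_F$ over all graphs and all levels. ∎

## D Deriving the lower bound

*Proof of Theorem 3.* Put $R=T^{1/3}/\log^qT$. Let $\tau$ be the first $n$ at which $B$-boundedness fails or $\mathcal R_{n+1}>R$, capped at $T$. The event $\{n<\tau\}$ is predictable. We must show that $\mathbb P(\tau=T)\to0$. All sums below run over $n<\tau$, where $g_n$ is bounded.

**A common inequality.** For RMSprop, let $z_n=w_n$. For momentum SGD, let $z_n=w_n-\frac{\eta\gamma}{1-\gamma}m_{n-1}$, so that $z_{n+1}=z_n-\eta G_n$. Write $\Delta_n=z_{n+1}-z_n$. In both cases $\|z_n-w_n\|+\|\Delta_n\|\le C$.

Fix a small constant $\sigma$, and let $\omega\ge C$. Call step $n$

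- *steep* if $\sigma\omega\|J_n\|\ge2\sqrt d\,(\|e_n\|+1/T)$;
- *transversal* if $\|J_n\Delta_n\|\ge\sigma\|J_n\|\,\|\Delta_n\|$.

Apply Lemma 2 with $A=\log^4T$ and with $\sigma/\sqrt d$ in place of $\sigma$. Do so for each coordinate of $\Phi-\theta^*$ and each $\varepsilon=2^j/T$, $0\le j\le C\log T$. Let $U$ be the sum of the resulting functions.

For large $T$ we have $\nabla^2U\succeq-I/\log^2T$. At a steep transversal step, one summand satisfies the last condition of Lemma 2 along the whole segment $[z_n,z_{n+1}]$. Expanding $U(z_{n+1})-U(z_n)$ to second order and summing gives
$$\mathbb E\!\!\sum_{\text{steep, transversal}}\!\!\|\Delta_n\|^2\ \le\ \omega^2\Lambda+\omega\Lambda\,\mathbb E\sum\|\mathbb E_n\Delta_n\|+\frac C{\log^2T}\,\mathbb E\sum\|\Delta_n\|^2, \tag{15}$$
where $\Lambda=\log^CT$ and the constants do not depend on $q$.

The projection of $g_n$ on a top left singular vector of $J_n$ has a bounded conditional density. Therefore
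$$\|G_n\|\ge c\|J_n\|\quad\text{with conditional probability at least }1/2. \tag{16}$$

**RMSprop.** Given the past, $\Delta_n$ is a bounded odd function of $g_n$. By (3), $\|\mathbb E_n\Delta_n\|\le C\|e_n\|$, and so $\sum\|\mathbb E_n\Delta_n\|\le C\sqrt{TR}$. Doob's inequality then shows that, with probability tending to one,
$$1+\|w_n\|\le r:=C\sqrt{TR}\qquad\text{for all }n\le\tau. \tag{17}$$

Call a step *accurate* if $\|e_n\|\le\sqrt{R/T}\,\log T$ and $1+\|w_n\|\le r$. Under (17), at most $T/\log^2T$ steps before $\tau$ are inaccurate. By Lemma 1, accurate steps have $\|J_n\|\ge c/r$. They are therefore steep for the choice $\omega=CR\log T$.

Let $\bar p_n=\max(\|J_n\|^2,\sqrt\beta\,\bar p_{n-1})$, with $\bar p_{-1}=0$. Call $n$ a *record* if $\bar p_n=\|J_n\|^2$. Between records $\bar p_n\le B^2$ decays geometrically, so every block of $C\log T$ consecutive accurate steps contains a record. Hence, if $\tau=T$ and (17) holds, there are at least $cT/\log T$ accurate records.

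At a record, every coordinate of $v_n$ is at most $C\sum_{j\le n}\beta^{n-j}\|J_j\|^2\le C\|J_n\|^2$. It follows that
$$-\langle g_n,J_n\Delta_n\rangle=\eta_n\sum_i\frac{G_{n,i}^2}{\sqrt{v_{n,i}}}\ge c\,\frac{\|G_n\|^2}{\|J_n\|}.$$
On the event in (16), this gives $\|J_n\Delta_n\|\ge c\|J_n\|$. The step is then transversal if $\sigma$ is small, and $\|\Delta_n\|\ge c$.

Being an accurate record is predictable. So for large $q$, (15) bounds the expected number of accurate records by
$$C\Big(\omega^2\Lambda+\omega\Lambda\sqrt{TR}+\frac T{\log^2T}\Big)\le\frac{CT}{\log^2T}.$$
Markov's inequality gives $\mathbb P(\tau=T)\to0$.

**Momentum SGD.** Take $\omega$ constant, and put $S=\mathbb E\sum\|J_n\|^2$. We have
$$\|\Delta_n\|\le C\|J_n\|,\qquad\|\mathbb E_n\Delta_n\|\le C\|J_n\|\,\|e_n\|.$$
Since $\|J_nG_n\|\ge\|G_n\|^2/\|g_n\|$, the step is transversal on the event in (16). The steps that are not steep contribute at most $CR$ to $S$. So (15) and the Cauchy–Schwarz inequality give
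$$S\le C\big(R+\Lambda+\Lambda\sqrt{SR}+S/\log^2T\big).$$
Hence $S\le C\Lambda^2R$. By Doob's inequality,
$$\mathbb E\max_{n\le\tau}\|w_n\|\le C(1+\sqrt S+\sqrt{SR})\le C\Lambda R.$$
With probability tending to one, therefore, $\sum\|J_n\|^2\le\Lambda^2R\log T$ and $\max_{n\le\tau}\|w_n\|\le\Lambda R\log T$.

If also $\tau=T$, then Lemma 1 applies at $T/2$ or more steps. This gives $T\le C\Lambda^4R^3\log^3T$, which is false for large $q$ and $T$. ∎

## E Attaining the exponent with sign descent

*Proof of Proposition 1.* By rescaling the weights, we may take $\eta=1$. The weights are $(x,y_1,y_2,y_3)$, and $\bar y$ denotes the mean of the $y_j$. For a large constant $A$, set
$$k=\tfrac34\big(\max_jy_j-\bar y\big)-\tfrac12,\qquad z=\sqrt{A^4+\bar y^2},\qquad\Phi=(x/z,\ Ak/z),$$
on the set where the maximum is unique. Start from $x=0$ and $y=(\frac23,0,-\frac23)$. Write $e=(a,b)=(\theta_1-t,\theta_2)$, where subscripts now denote coordinates. The constants $c,C$ do not depend on $A$.

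**Dynamics.** Put
$$H=\frac{2\bar y}{3Az}\langle\theta,g\rangle,\qquad s=\operatorname{sgn}(g_2-H),\qquad s'=\operatorname{sgn}(g_2+2H).$$
Differentiating $\Phi$ shows that $x$ moves by $-\operatorname{sgn}g_1$, the largest $y_j$ moves by $-s$, and the other two move by $s'$.

After sorting, $y$ therefore remains a translate of $(\frac23+2k,0,-\frac23)$, with $k$ a nonnegative integer. With $\delta=-(s+s')/2$, one step gives
$$k\mapsto\max(k+\delta,0),\qquad\Delta\bar y=(2s'-s)/3 .$$

The region $|\theta_1|\le3$, $0\le\theta_2\le3$ is invariant. Inside it, $|H|\le C/A$ and one step changes $\theta$ by at most $C/A$. So it suffices to check two cases.

- If $\theta_2>2$, then $s=s'=1$. So $k$ falls by $1$ and $z$ falls by at most $1/3$, and $\theta_2$ does not increase.
- If $|\theta_1|>2$, then $\theta_1g_1>0$ and $|x|$ falls by $1$. When $s=s'$, $z$ falls by at most $1/3$. When $s\ne s'$, we have $|g_2|\le2|H|$, which forces $\langle\theta,g\rangle>0$. Then $\Delta\bar y=\operatorname{sgn}H=\operatorname{sgn}\bar y$, and $z$ increases. In both situations $|\theta_1|$ does not increase.

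In particular, the run is bounded.

Let $\chi$ denote clipping to $[-1,1]$. Each of $s,s'$ has the form $\operatorname{sgn}(g_2+\lambda g_1)$, with $\lambda=O(1/A)$ predictable. Its conditional mean is $\mathbb E\chi(b+\lambda a+\lambda\xi_1)$. This equals $b+\lambda a$ if $b\le1/2$, and $\chi(b)+O(1/A)$ otherwise. Hence
$$\mathbb E_n\Delta x=-\chi(a),\qquad\mathbb E_n\delta=-\chi(b)+O(\|e\|/A),\qquad\mathbb E_n\Delta\bar y=\tfrac13\chi(b)+O(\|e\|/A).$$
Also, $\delta=0$ with conditional probability $O(1/A)$.

**Three potentials.** First let $V=((x-tz)^2+C_1Ak^2)/z$. Its partial derivatives in $x$, $k$ and $z$ are $2a$, $2C_1b$ and $-2ta-a^2-C_1b^2/A$. Truncating $k+\delta$ at zero only lowers $V$. Taking first $C_1$ and then $A$ large, Taylor's formula gives
$$\mathbb E_n\Delta V\le-c\|e\|^2+CA/z. \tag{18}$$

Next let $I=\int_0^{\bar y}(A^4+u^2)^{-1/4}du$. Then
$$\mathbb E_n\Delta I\ge z^{-1/2}\big(cb-C\|e\|/A\big)-Cz^{-3/2}. \tag{19}$$

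Finally let $W=\psi(hk)$, where $h=\sqrt{A/z}\le A^{-1/2}$ and $\psi(u)=u^2/(1+u^2)$. The change in $z$ alters $W$ by $O(1/z)$. For $k\ge1$, expand $\psi$ to second order, using $\psi''(u)\ge2-Cu$ and $h^2k=b$. For $k=0$, use that $\delta=1$ with conditional probability $\frac12-O(1/A)$. In both cases,
$$\mathbb E_n\Delta W\ge\frac A{4z}-Ch\big(b+\|e\|/A\big). \tag{20}$$

**Conclusion.** For a suitable constant $C_2$, the term in $b$ from (19) absorbs the one in (20). Young's inequality then gives
$$\mathbb E_n\Delta\big(W+C_2\sqrt A\,I\big)\ge\frac A{8z}-\frac{C\|e\|^2}{A^2}.$$
Subtracting (18) from a large constant multiple $C_3$ of this inequality gives, for large $A$,
$$\mathbb E_n\Delta\big(C_3W+C_3C_2\sqrt A\,I-V\big)\ge c\|e\|^2 .$$

Now $0\le W\le1$, $V\ge0$ and $|I|\le2\sqrt{|\bar y|}$. Put $\mathcal M=1+\mathbb E\mathcal R_T$, and from here on let constants depend on $A$. Summing over $n<T$ gives
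$$\mathcal M\le C\big(1+\sqrt{\mathbb E|\bar y_T|}\big).$$
The process $\bar y$ has bounded increments and drift $O(\|e\|)$, so $\mathbb E|\bar y_T|\le C\sqrt{T\mathcal M}$. Thus $\mathcal M\le C(T\mathcal M)^{1/4}$, and $\mathcal M\le CT^{1/3}$. ∎
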